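\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=24mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\Mult}{Mult}
\title{The Tangent Program for Shuffled Histograms:\\
\large A short proof by a vertex gap and a multinomial tilt}
\author{Claude}
\date{Autonomous unpublished manuscript}
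\begin{document}
\maketitle

\begin{abstract}
A tag and a correlated bundle of messages are shuffled into an iid categorical background. Shvets showed that, for a finite
hypothesis family, keeping only the tag has Le Cam deficiency $N^{-r/2}(\mathcal V+o(1))$. Here $r$ is the first degree at which
conditional factorial moments differ, and $\mathcal V$ is the value of a convex program over exposed faces. We give a short
self-contained proof of the whole theorem. A check at the vertices of one polytope shows that the passage to exposed faces is
exact in a fixed neighbourhood of the tag law. The likelihood ratio is a polynomial in $N^{-1/2}$ and the standardised
histogram, and its mean under a tilted multinomial law determines the Gaussian-polynomial score. These two facts give one
uniform expansion of the dual objective, which contains both the upper and the lower bound. Combined with a known rate in the
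central limit theorem, it also improves the remainder to $O(N^{-(r+1)/2})$.
\end{abstract}

\section{Introduction}\label{sec:intro}
\paragraph{The question.}
One user sends a tag together with $L$ correlated messages, and these messages are mixed with $N-L$ iid ones. The output is the
tag and the histogram. Suppose that the histogram is discarded and must be simulated from the tag by one kernel, without
knowing which of finitely many hypotheses holds. How large is the best worst-case total-variation error $\Delta_N$? The main
theorem of Shvets \cite[Thm.~4.1]{Shvets} identifies the limit of $N^{r/2}\Delta_N$ as the value of a \emph{tangent program}.
That paper contains the two proofs known to us. Both obtain the scores from the Hoeffding decomposition of a $U$-statistic and
a formal logarithmic expansion. The first then uses mollified measurable selections for the lower bound and weak limits of
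optimal tests for the upper bound. The second uses directional derivatives of support functions and Blaschke selection.

\paragraph{Why a shorter proof is possible.}
The dual problem has finitely many constraints, linear in the prior, the levels and the test \emph{jointly}. They define one
polytope, independent of $N$, and the positive slacks at its vertices are bounded away from zero. Consequently each dual body
has the same support function as its exposed face near the exposing direction, on a neighbourhood that does not depend on the
body. No limit of optimisers is needed. The scores simplify for a different reason. Once the likelihood ratio is known to be a
polynomial, it suffices to find the Gaussian averages of its leading coefficient, and the generating function of the bundle
supplies them. No orthogonal decomposition is needed.

\paragraph{Results.}
Lemma~\ref{lem:face} and Lemma~\ref{lem:score} carry out these two steps. Theorem~\ref{thm:tangent} is
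\cite[Thm.~4.1]{Shvets}, with the same hypotheses and all its conclusions. Apart from elementary convexity and integration,
its proof uses the finite-dimensional minimax theorem, the convergence theorem for moment generating functions and Skorokhod's
representation. Corollary~\ref{cor:rate} adds a rate of convergence. Section~\ref{sec:lit} gives the origins of the ideas. The
separate results of \cite[\S\S6--7]{Shvets} on the rare-event channel are not treated here.

\paragraph{Conventions.}
Total variation is half the $\ell^1$ distance. On $\R^\Theta$, $\|\cdot\|$ is the maximum norm, $\Delta(\Theta)$ is the
probability simplex, and inequalities and the product $u\circ v$ are taken coordinatewise. The support function of a compact set
is $h_A(v)=\max_{\alpha\in A}\langle\alpha,v\rangle$, with $h_\emptyset=-\infty$. We write $(x)_j=x(x-1)\cdots(x-j+1)$ and
$s^x=\prod_is_i^{x_i}$. Throughout, $\epsilon=N^{-1/2}$.

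\section{Deficiency of a tag and exposed faces}\label{sec:finite}
Let $\Theta$, $\cY$, $\cX$ be finite sets. For $\vartheta\in\Theta$ let $P_\vartheta$ be a law on $\Omega=\cY\times\cX$ with
first marginal $Q_\vartheta$. The deficiency of the tag $y$ is
\begin{equation}\label{eq:def}
 \delta=\min_K\max_{\vartheta\in\Theta}\TV(KQ_\vartheta,P_\vartheta),
\end{equation}
where $K$ runs over all Markov kernels from $\cY$ to $\Omega$. Fix a strictly positive law $M$ on $\cX$ and form the vectors
$q_y=(Q_\vartheta(y))_\vartheta$ and $f_y(x)=(P_\vartheta(y,x)/M(x))_\vartheta$. For $c=(w,m)\in\Delta(\Theta)\times\R^{\cY}$ put
\begin{equation}\label{eq:faces}
 A(c)=\{\alpha\in\R^\Theta:0\le\alpha\le w,\ \langle\alpha,q_y\rangle\le m_y\text{ for all }y\},\qquad
 \Pi_y(c)=\{\alpha\in A(c):\langle\alpha,q_y\rangle=m_y\}.
\end{equation}
Let $\cC$ consist of those $c$ for which no $\Pi_y(c)$ is empty; it contains every $(w,0)$. Points of $A(c)$ have $\ell^1$ norm
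at most one, so for $c\in\cC$ and $\rho\in\R$,
\begin{equation}\label{eq:rules}
 |h_{\Pi_y(c)}(v)-h_{\Pi_y(c)}(v')|\le\|v-v'\|,\qquad h_{\Pi_y(c)}(\rho q_y+v)=\rho m_y+h_{\Pi_y(c)}(v).
\end{equation}
We begin with the classical dual description of \eqref{eq:def}.

\begin{lemma}[Dual form]\label{lem:dual}
$\displaystyle\delta=\max_{c=(w,m)\in\cC}\ \sum_y\bigl[\E_Mh_{A(c)}(f_y)-m_y\bigr]$.
\end{lemma}
\begin{proof}
For fixed $K$, the largest error in \eqref{eq:def} is the maximum of
$\sum_{\omega,\vartheta}\alpha_\vartheta(\omega)(P_\vartheta-KQ_\vartheta)(\omega)$ over $w\in\Delta(\Theta)$ and maps
$\alpha:\Omega\to\R^\Theta$ with $0\le\alpha(\omega)\le w$. This expression is affine in $K$ and in $(w,\alpha)$, and both range
over polytopes. Apply the minimax theorem and minimise over each row of $K$:
\[
 \delta=\max_{w,\alpha}\ \sum_y\Bigl[\E_M\langle\alpha(y,\cdot),f_y\rangle-\max_{\omega}\langle\alpha(\omega),q_y\rangle\Bigr].
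\]
Given $(w,\alpha)$, call the inner maxima $m_y$. Then $(w,m)\in\cC$ and $\alpha$ takes values in $A(w,m)$, which proves
``$\le$''. Given $c\in\cC$, let $\alpha(y,x)$ maximise $\langle\cdot,f_y(x)\rangle$ on $A(c)$. The inner maxima are then at most
$m_y$, which proves ``$\ge$''.
\end{proof}

\begin{lemma}[Vertex gap]\label{lem:face}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item The set $\cC$ is compact and convex, and each function $c\mapsto h_{\Pi_y(c)}(v)$ is concave and upper semicontinuous on it.
\item There is $\gamma>0$, depending only on $(q_y)_y$, such that for all $c\in\cC$, $y\in\cY$ and $v\in\R^\Theta$,
\[
 0\le h_{A(c)}(v)-h_{\Pi_y(c)}(v)\le\bigl(\|v-q_y\|-\gamma\bigr)_+ .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma$ be the set of tuples $(c,\alpha,(\beta_y)_y)$ with $c\in\Delta(\Theta)\times\R^{\cY}$, $\alpha\in A(c)$ and
$\beta_y\in\Pi_y(c)$ for all $y$. It is defined by finitely many linear constraints and all its coordinates lie in $[0,1]$, so it
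is a polytope.

(a) The set $\cC$ is a projection of $\Gamma$. The hypograph of $c\mapsto h_{\Pi_y(c)}(v)$ is the image of $\Gamma$ under the
linear map $(c,\alpha,\beta)\mapsto(c,\langle\beta_y,v\rangle)$, plus the ray $\{0\}\times(-\infty,0]$. Hence it is closed and
convex.

(b) The left inequality holds because $\Pi_y(c)\subseteq A(c)$. Choose $\gamma>0$ so that, at every vertex of $\Gamma$, each
slack $m_y-\langle\alpha,q_y\rangle$ is either zero or at least $\gamma$. Fix $y$ and $v$. By (a), the function
$\langle\alpha,v\rangle-h_{\Pi_y(c)}(v)$ is convex on $\Gamma$, so it suffices to bound it at the vertices. If the slack of $y$
is zero, then $\alpha\in\Pi_y(c)$ and the function is at most zero. Otherwise it is at most
\[
 \langle\alpha-\beta_y,v\rangle=\bigl(\langle\alpha,q_y\rangle-m_y\bigr)+\langle\alpha-\beta_y,v-q_y\rangle\le-\gamma+\|v-q_y\|,
\]
since $-w\le\alpha-\beta_y\le w$. Every pair $c\in\cC$, $\alpha\in A(c)$ extends to a point of $\Gamma$, so (b) follows.
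\end{proof}

\section{The bundle model and its scores}\label{sec:bundle}
\subsection{Model}
Let $p$ be a strictly positive law on $\{1,\dots,d\}$, let $N\ge L\ge1$, and write $\cB_n$ for the set of histograms of $n$
symbols. A \emph{bundle law} is a law $\nu$ on $\cB_L$. Put
\[
 M_N=\Mult(N,p),\qquad P_{\nu,N}=\nu*M_{N-L},\qquad R_{\nu,N}=P_{\nu,N}/M_N.
\]
For $B\sim\nu$, the factorial moments $\E_\nu\prod_i(B_i)_{n_i}$ of degree $j=\sum_in_i$ are the partial derivatives of order
$j$ of $G_\nu(s)=\E_\nu s^B$ at $(1,\dots,1)$. Let $U_1,\dots,U_L$ be the symbols of $B$ in uniformly random order.

Choose an orthonormal basis $1,\phi_1,\dots,\phi_{d-1}$ of $L^2(p)$, and set
\[
 \Phi=(\phi_1,\dots,\phi_{d-1}),\qquad Z_N(x)=\epsilon\sum_ix_i\Phi(i),\qquad Z\sim N(0,I_{d-1}).
\]
For $1\le r\le L$, the \emph{degree-$r$ score} of a pair of bundle laws $(\nu,\nu')$ is
\begin{equation}\label{eq:H}
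 H(z)=\binom Lr\sum_{a_1,\dots,a_r}\tau_a\,{:}z_{a_1}\cdots z_{a_r}{:}\,,\qquad
 \tau_a=(\E_{\nu'}-\E_\nu)\prod_{l=1}^r\phi_{a_l}(U_l),
\end{equation}
where the Wick product ${:}z_{a_1}\cdots z_{a_r}{:}$ is $\partial_{u_{a_1}}\cdots\partial_{u_{a_r}}e^{u\cdot z-|u|^2/2}$ at $u=0$.

\subsection{Identification of the score by tilting}
For a polynomial $F$ on $\R^{d-1}$ let $(\cG F)(t)=\E F(Z+t)$. The linear map $\cG$ preserves the terms of highest degree, so
it is injective. Differentiating $\E e^{u\cdot(Z+t)-|u|^2/2}=e^{u\cdot t}$ at $u=0$ shows that $H$ is the unique polynomial with
\begin{equation}\label{eq:GH}
 (\cG H)(t)=\binom Lr(\E_{\nu'}-\E_\nu)\prod_{l=1}^rt\cdot\Phi(U_l).
\end{equation}
Now fix $t$ and put $s_i=1+\epsilon\,t\cdot\Phi(i)$, so that $p\cdot s=1$. For large $N$, the weights $M_N(x)s^x$ form the law
$\Mult(N,(p_is_i)_i)$; write $\E_{N,t}$ for its expectation. For every $u\in\R^{d-1}$,
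\[
 \E_{N,t}e^{u\cdot Z_N}=\Bigl(\sum_ip_is_ie^{\epsilon u\cdot\Phi(i)}\Bigr)^N
 =\Bigl(1+\frac{t\cdot u+|u|^2/2}N+O(\epsilon^3)\Bigr)^N\longrightarrow\E e^{u\cdot(Z+t)}.
\]
Thus $Z_N$ converges to $Z+t$ in law and with all moments:
\begin{equation}\label{eq:clt}
 \E_{N,t}F(Z_N)\longrightarrow(\cG F)(t)\qquad\text{for every polynomial }F.
\end{equation}
In particular, taking $t=0$, each fixed polynomial in $Z_N$ is bounded in $L^k(M_N)$ for every finite $k$.

\begin{lemma}[Scores]\label{lem:score}
Let $1\le r\le L$, let $\nu,\nu'$ have the same factorial moments of every degree below $r$, and let $H$ be as in \eqref{eq:H}.
Then, in $L^k(M_N)$ for every finite $k\ge1$,
\[
 R_{\nu,N}=1+O(\epsilon),\qquad R_{\nu',N}-R_{\nu,N}=\epsilon^rH(Z_N)+O(\epsilon^{r+1}).
\]
\end{lemma}
\begin{proof}
\emph{The likelihood ratio is a polynomial.} Expanding the function $i\mapsto x_i/(Np_i)$ in the orthonormal basis gives
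$x_i/(Np_i)=1+\epsilon Z_N(x)\cdot\Phi(i)$. Also $M_{N-L}(x-b)/M_N(x)=\prod_i(x_i)_{b_i}p_i^{-b_i}/(N)_L$, both sides being zero
unless $b\le x$. Therefore
\begin{equation}\label{eq:poly}
 R_{\nu,N}=\kappa_N\sum_{b\in\cB_L}\nu(b)\prod_{i=1}^d\prod_{l=0}^{b_i-1}
 \Bigl(1+\epsilon Z_N\cdot\Phi(i)-\frac{l\epsilon^2}{p_i}\Bigr),\qquad\kappa_N=\frac{N^L}{(N)_L}=1+O(\epsilon^2).
\end{equation}
This proves the first estimate. It also shows that $R_{\nu',N}-R_{\nu,N}=\kappa_N\sum_{j=0}^{2L}\epsilon^jF_j(Z_N)$ for certain
polynomials $F_j$ that do not depend on $N$. It remains to prove that $F_0=\dots=F_{r-1}=0$ and $F_r=H$.

\emph{Its tilted mean is known.} Generating functions multiply under convolution, so
\[
 \E_{N,t}R_{\nu,N}=\sum_xP_{\nu,N}(x)s^x=(p\cdot s)^{N-L}G_\nu(s)=G_\nu(s)=\E_\nu\prod_{l=1}^L\bigl(1+\epsilon\,t\cdot\Phi(U_l)\bigr).
\]
By the moment assumption and Taylor's formula, $G_{\nu'}(s)-G_\nu(s)$ contains no power of $\epsilon$ below the $r$th. Since the
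$U_l$ are exchangeable, its coefficient of $\epsilon^r$ is \eqref{eq:GH}. Hence, for each fixed $t$,
\[
 \kappa_N\sum_{j=0}^{2L}\epsilon^j\,\E_{N,t}F_j(Z_N)=\epsilon^r(\cG H)(t)+O(\epsilon^{r+1}).
\]
Suppose that $0\le j\le r$ and that $F_i=0$ for all $i<j$. Divide by $\epsilon^j$ and let $N\to\infty$. By \eqref{eq:clt},
$\cG F_j=0$ if $j<r$, and $\cG F_j=\cG H$ if $j=r$. As $\cG$ is injective, induction on $j$ finishes the proof.
\end{proof}

\begin{remark}[Agreement of the definitions]\label{rem:same}
The tensor in \cite[(12)]{Shvets} is described through the $r$th Hoeffding projection of $g=g_{\nu'}-g_\nu$, where $g_\nu$ is the
density of $(U_1,\dots,U_L)$ with respect to $p^{\otimes L}$. For iid $Y_l\sim p$, that projection is by definition
$\E[g\mid Y_1,\dots,Y_r]$ plus terms that each omit one of $Y_1,\dots,Y_r$. Such terms are orthogonal to
$\prod_{l\le r}\phi_{a_l}(Y_l)$, so the coefficient of this product is $\E[g\prod_{l\le r}\phi_{a_l}(Y_l)]=\tau_a$. Thus
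\eqref{eq:H} is the same polynomial. If the factorial moments of degree $r$ also agree, then
$G_{\nu'}(s)-G_\nu(s)=O(\epsilon^{r+1})$, so $\cG H=0$ and $H=0$. This is the convention of \cite{Shvets} for such pairs.
\end{remark}

\section{The tangent program}\label{sec:tangent}
\subsection{Model and scores}
Let $\Theta$ and $\cY$ be finite. Fix tag laws $Q_\vartheta$ on $\cY$, which may have zero entries, and bundle laws
$\nu_{\vartheta,y}$, none depending on $N$. Tags that no hypothesis charges are deleted. Let $\Delta_N$ be the deficiency
\eqref{eq:def} for the laws
\begin{equation}\label{eq:model}
 P_{\vartheta,N}(y,x)=Q_\vartheta(y)\,P_{\nu_{\vartheta,y},N}(x),\qquad(y,x)\in\cY\times\cB_N.
\end{equation}
For each $y$ choose a hypothesis $\vartheta_y$ that charges it, and put $\nu_y=\nu_{\vartheta_y,y}$. Where $Q_\vartheta(y)=0$
the bundle law does not affect \eqref{eq:model}, and we reset it to $\nu_y$. If now $\nu_{\vartheta,y}=\nu_y$ for all
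$\vartheta,y$, the tag is sufficient and $\Delta_N=0$. Otherwise let $r$ be the least degree of a factorial moment that
separates some pair $(\nu_y,\nu_{\vartheta,y})$. A bundle law is determined by its generating polynomial, which has degree $L$,
so $1\le r\le L$. Let $H_{\vartheta,y}$ be the degree-$r$ score of $(\nu_y,\nu_{\vartheta,y})$, and put
$H_y=(H_{\vartheta,y})_\vartheta$.

\subsection{The program}
With the faces \eqref{eq:faces}, the objective and the value of the tangent program are
\[
 J(c)=\sum_y\E\,h_{\Pi_y(c)}\bigl(q_y\circ H_y(Z)\bigr),\qquad\mathcal V=\sup_{c\in\Delta(\Theta)\times\R^{\cY}}J(c).
\]
Outside $\cC$ one has $J=-\infty$.

\begin{theorem}[Tangent program; {\cite[Thm.~4.1]{Shvets}}]\label{thm:tangent}
The function $J$ is concave on $\cC$, the supremum $\mathcal V$ is finite and attained, and
\[
 \lim_{N\to\infty}N^{r/2}\Delta_N=\mathcal V .
\]
\end{theorem}
\begin{proof}
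By Lemma~\ref{lem:face}(a), the integrands of $J$ are concave and upper semicontinuous on $\cC$. By \eqref{eq:rules} they are
bounded in absolute value by the integrable variables $\|H_y(Z)\|$. So $J$ is finite and concave on $\cC$, and upper
semicontinuous by Fatou's lemma. It attains its supremum because $\cC$ is compact.

For the limit take $M=M_N$ in Section~\ref{sec:finite}, so that $f_y=q_y\circ(R_{\nu_{\vartheta,y},N})_\vartheta$.
Lemma~\ref{lem:score} gives
\[
 \E_{M_N}\|f_y-q_y\|^{r+1}=O(\epsilon^{r+1}),\qquad
 f_y=R_{\nu_y,N}\,q_y+\epsilon^rq_y\circ H_y(Z_N)+O(\epsilon^{r+1})\quad\text{in }L^1(M_N).
\]
Use the first estimate with Lemma~\ref{lem:face}(b) and the inequality $(u-\gamma)_+\le\gamma^{-r}u^{r+1}$, $u\ge0$. Then use
the second with \eqref{eq:rules} and $\E_{M_N}R_{\nu_y,N}=1$. Uniformly in $c\in\cC$, this yields
\begin{align*}
 \E_{M_N}h_{A(c)}(f_y)&=\E_{M_N}h_{\Pi_y(c)}(f_y)+O(\epsilon^{r+1})\\
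 &=m_y+\epsilon^r\,\E_{M_N}h_{\Pi_y(c)}\bigl(q_y\circ H_y(Z_N)\bigr)+O(\epsilon^{r+1}).
\end{align*}
Insert this in Lemma~\ref{lem:dual} and replace $Z_N$ by $Z$, using \eqref{eq:rules} again. For any coupling of $Z$ with the
law of $Z_N$ under $M_N$ we obtain
\begin{equation}\label{eq:final}
 \bigl|N^{r/2}\Delta_N-\mathcal V\bigr|\le\sum_y\E\bigl\|H_y(Z_N)-H_y(Z)\bigr\|+O(\epsilon).
\end{equation}
By Skorokhod's representation we may arrange that $Z_N\to Z$ almost surely. The variables $H_y(Z_N)$ are bounded in $L^2$, so
they converge in $L^1$, and the right side tends to zero.
\end{proof}

\section{A consequence of the proof}\label{sec:rate}
In \eqref{eq:final} the optimisation has disappeared, and only a normal approximation remains. We quote the following result
of Bonis \cite[Thm.~1]{Bonis}. If $\xi_1,\xi_2,\dots$ are iid centred random vectors in a Euclidean space, with identity
covariance and finite fourth moment, then the quadratic Wasserstein distance between the law of $N^{-1/2}\sum_{i\le N}\xi_i$
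and the standard Gaussian law is $O(N^{-1/2})$.

\begin{corollary}[Rate]\label{cor:rate}
In the model \eqref{eq:model}, $\Delta_N=N^{-r/2}\,\mathcal V+O(N^{-(r+1)/2})$.
\end{corollary}
\begin{proof}
Taking $\xi_i=\Phi(Y_i)$ with iid $Y_i\sim p$ gives couplings with $\E|Z_N-Z|^2=O(N^{-1})$. The coordinates of $H_y$ are
polynomials of degree at most $r$, so $\|H_y(z)-H_y(z')\|\le C|z-z'|(1+|z|+|z'|)^{r-1}$. By the Cauchy--Schwarz inequality and
the boundedness of the moments of $Z_N$, the right side of \eqref{eq:final} is $O(N^{-1/2})$.
\end{proof}

\section{Prior work and what is new}\label{sec:lit}
\begin{itemize}
\item \textbf{The theorem.} The model, the program and Theorem~\ref{thm:tangent} are due to Shvets \cite{Shvets}. So is the
overall plan of inserting a score expansion into the dual problem, and the falling-factorial formula behind \eqref{eq:poly} is
(6) there. No result of that paper is assumed here. Lemma~\ref{lem:score} replaces its Lemmas 3.1--3.4. Lemma~\ref{lem:face}(b)
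replaces the central-region estimate of its Lemma 3.5 and the separate lower and upper bounds in the proofs of its Theorem 4.1
and Proposition 4.2. Those upper bounds pass to subsequences and give no rate.
\item \textbf{Duality.} Deficiency was introduced by Le Cam \cite{LeCam}. Lemma~\ref{lem:dual} is a form of Torgersen's
criterion for finite parameter sets \cite{Torgersen}. Its proof is the usual minimax argument, as in \cite[Lemma 2.1 and
(22)]{Shvets}.
\item \textbf{Perturbed linear programs.} Mangasarian and Meyer \cite{MM} showed that a sufficiently small perturbation of the
objective of a linear program can be optimised on the original optimal face. Error bounds that are uniform in the right-hand
side go back to Hoffman \cite{Hoffman}. The gap between optimal and suboptimal vertices is also a familiar tool; see Weed
\cite{Weed}. Lemma~\ref{lem:face}(b) belongs to this circle of ideas, and we do not claim the principle as new.
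\item \textbf{Hermite limits.} Limits of symmetric statistics were described by Rubin and Vitale \cite{RV} and by Dynkin and
Mandelbaum \cite{DM}. Our tilting factor $s^x$ is the generating function of the multivariate Krawtchouk polynomials \cite{DG}.
It also appears in the proof of \cite[Lemma 3.4]{Shvets}, where its logarithm is expanded; here it serves only as a change of
measure. The Gaussian shift in \eqref{eq:clt} is an instance of Le Cam's third lemma, and the fact that Gaussian averaging
undoes Wick ordering is standard \cite{Janson}.
\end{itemize}

\begin{center}\small
\begin{tabular}{p{0.2\textwidth}p{0.72\textwidth}}
\toprule
Status & Content\\
\midrule
Classical & Duality for deficiency; exact perturbation of linear programs; Wick products.\\
Known, reproved & Theorem~\ref{thm:tangent} and the $L^2$ case of Lemma~\ref{lem:score}, both from \cite{Shvets}.\\
Contributed here & The uniform reduction of the deficiency to faces by one vertex gap; the identification of the bundle scores
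from tilted means; the bound \eqref{eq:final} and Corollary~\ref{cor:rate}.\\
Quoted & The Wasserstein rate of \cite{Bonis}, used only in Corollary~\ref{cor:rate}.\\
\bottomrule
\end{tabular}
\end{center}

\section*{Use of AI tools}
This note was written by Claude (Anthropic). No step relies on a computer calculation.

\end{document}
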